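\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\UNIF}{UNIF}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\HP}{HP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\dd}{\mathtt d}
\newcommand{\Sr}{\mathcal S}
\newcommand{\Fr}{\mathcal F}
\newcommand{\Vr}{\mathcal V}
\newcommand{\Mr}{\mathcal M}
\newcommand{\Cr}{\mathcal C}
\newcommand{\Kr}{\mathcal K}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Gateways to sum rules on analytic arcs}
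\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sum rules, Jordan arcs, Hessenberg matrices, relative entropy,
Killip--Simon theorem, Szeg\H{o} asymptotics.}
\subjclass{42C05, 47B36, 47B35, 30E10}

\begin{abstract}
We show that every injective real-analytic mapping of an interval into the
complex plane, with nonvanishing derivative, is a gateway between sum rules.
The reference measure has one cut, soft edges, and an analytic potential that
penalizes every outlier. For every probability measure with compact infinite
support on the image arc, the relative entropy plus the contribution of the
outliers equals a fixed constant plus a series built from the Hessenberg matrix.
We deduce, for measures carried by such an arc, the Killip--Simon theorem and
the Damanik--Simon criterion for Szeg\H{o} asymptotics. The case of a circular
arc gives an analytical proof of the Hua--Pickrell sum rule.
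\end{abstract}

\maketitle

\section{Introduction}
A change of variable acts on orthogonal polynomials in a complicated way. The
recursion coefficients of a measure and of its pushforward are explicitly
related only for a few mappings, such as those of Szeg\H{o} and of Delsarte and
Genin. Gamboa, Nagel and Rouault \cite{gateways} used these relations to pass
from one sum rule to another, and called such a passage a gateway.

The model identity on the line is the Killip--Simon sum rule \cite{KS}. Let
$\nu$ have Jacobi coefficients $a_k,b_k$, and suppose that its support outside
$[-2,2]$ is a bounded set $E(\nu)$ of isolated points. Then
\begin{equation}\label{KS}
\Kr(\SC\,|\,\nu)+\sum_{\lambda\in E(\nu)}\int_2^{|\lambda|}\sqrt{s^2-4}\,ds
=\sum_{k=1}^\infty\Big(\frac{b_k^2}2+a_k^2-1-\log a_k^2\Big),
\end{equation}
where $\SC$ is the semicircle law and $\Kr$ the relative entropy. The spectral
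side, on the left, passes through any one-to-one mapping. We ask what becomes of
the coefficient side under a general mapping, in particular one that bends the
line into a curve.

On the line and on the circle much is known. Nazarov, Peherstorfer, Volberg and
Yuditskii \cite{NPVY} replaced $\SC$ by a polynomial multiple of it. Large
deviations gave sum rules for the classical random matrix ensembles
\cite{GNR1,GNR2} and for polynomial potentials \cite{GNR3}. The \emph{gem}
contained in \eqref{KS}, that is, the equivalence between the finiteness of the
two sides, was extended to periodic and finite gap spectra in \cite{DKS,Yu}.
Damanik and Simon \cite{DS} characterized the Jacobi matrices with Szeg\H{o}
asymptotics.

On a general Jordan arc no short recursion is available, and a full Hessenberg
matrix takes the place of the Jacobi matrix. The asymptotic theory under the
Szeg\H{o} condition is due to Widom \cite{Widom}; see \cite{Bu} for a recent
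Szeg\H{o} theorem on arcs, and \cite{EGST} for the link between the Hessenberg
matrix and the conformal map. The known proofs of \eqref{KS} do not carry over
to this setting. Removing the first row and column of a normal Hessenberg matrix
destroys normality in general, and we know of no random model on a general arc
with independent coefficients.

The main result of this paper is that the sum rule nevertheless survives, as an
exact identity, under every injective real-analytic mapping with nonvanishing
derivative. All measures below are compactly supported on the image of such a
mapping, so the outliers lie on the analytic continuation of the reference arc.
\begin{itemize}
\item Theorem \ref{main} is the sum rule. It holds for every analytic multiple
of $\SC$ that gives a positive cost to outliers.
\item Theorem \ref{gem} is the gem. The Killip--Simon spectral conditions hold
if and only if the Hessenberg matrix is a Hilbert--Schmidt perturbation of the
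Toeplitz matrix of the conformal map. Once all diagonals have the right limits,
it is enough to test two of them.
\item Theorem \ref{asym} gives a necessary and sufficient condition for
Szeg\H{o} asymptotics on the arc.
\item Proposition \ref{propHP} gives an analytical proof of the Hua--Pickrell
sum rule of \cite{GNR2}. The lack of such a proof is pointed out in
\cite[Section 8.1]{gateways}, where a case without outliers is treated.
\end{itemize}
Hard edges, closed curves and several cuts are not considered.

The step-by-step sum rule is replaced by an inequality for the functions of the
second kind (Lemma \ref{key}). It also yields the ratio asymptotics that we need
as a tool, whose classical cases are in \cite{Ra,De,BL}. Passing to the limit in
the arguments of Herglotz functions, as we do there, is an idea from
\cite{BP,Re}. The use of the semicontinuity of entropy comes from \cite{KS}.

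Sections 2, 3 and 4 introduce the polynomials, the reference measures and the
mappings. The gateways are stated in Section 5. Section 6 contains the
asymptotic analysis, and Section 7 the proofs of the theorems. The
Hua--Pickrell case is in Section 8.

\section{Orthogonal polynomials}
\subsection{Hessenberg matrices}
Let $\mu$ be a probability measure on a compact Jordan arc. We assume that it is
nontrivial, meaning that its support is infinite. Let
$p_n(z)=\kappa_nz^n+\cdots$, with $\kappa_n>0$, be its orthonormal polynomials.
By Walsh's theorem \cite{Walsh}, every continuous function on a Jordan arc is a
uniform limit of polynomials. Hence $(p_n)_{n\ge0}$ is a basis of $L^2(\mu)$. In
this basis, multiplication by $z$ is a bounded normal matrix $H$, and
\[
g(H)_{jk}=\int g\,p_k\overline{p_j}\,d\mu\qquad(j,k\ge0)
\]
for continuous $g$. The matrix $H$ is Hessenberg: $H_{jk}=0$ for $j>k+1$. We set
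\[
a_k=H_{k,k-1}=\kappa_{k-1}/\kappa_k,\qquad b_k=H_{k-1,k-1}\qquad(k\ge1).
\]
On the line these are the Jacobi coefficients. The zeros $z_1,\dots,z_n$ of
$p_n$ are the eigenvalues of $H_n=(H_{jk})_{j,k<n}$. They lie in the convex hull
of $\supp\mu$.

\subsection{Resolvents}
Let $R(z)=(z-H)^{-1}$ for $z\notin\supp\mu$. The quotient
$(p_k(z)-p_k(s))/(z-s)$ is a polynomial of degree $k-1$ in $s$, so orthogonality
gives
\begin{equation}\label{saff}
p_kR_{n0}=R_{nk}\quad(k\le n),\qquad p_{n+1}R_{n0}=R_{n,n+1}+1/a_{n+1}.
\end{equation}
The first identity was used for ratio asymptotics by Saff and by Simanek, see
\cite{Simanek}. If $R_{nn}(z)\ne0$, then $(z-H_n)^{-1}$ sends $p_k$ to the
polynomial $s\mapsto\big(p_k(s)-p_k(z)p_n(s)/p_n(z)\big)/(z-s)$. Therefore
\begin{equation}\label{rankone}
\big((z-H_n)^{-1}\big)_{jk}=R_{jk}-\frac{R_{jn}R_{nk}}{R_{nn}}\qquad(j,k<n).
\end{equation}

\section{Reference measures and sum rules}
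Fix an open interval $I\supset[-2,2]$. Throughout, $\nu=f\,dx+\nu_s$ is the
Lebesgue decomposition of a nontrivial probability measure with compact support
in $I$. Put $E(\nu)=\supp\nu\setminus[-2,2]$. We write $\nu\in\Sr$ if $E(\nu)$
has no accumulation point outside $[-2,2]$.

The reference measure is a probability measure
\[
\rho=A\cdot\SC,\qquad\text{with density }\ 
\rho'(x)=\frac{A(x)}{2\pi}\sqrt{4-x^2}\ \text{ on }[-2,2],
\]
where $A:I\to\R$ is real-analytic. We set $\rho'=0$ elsewhere. The relative
entropy is $\Kr(\rho\,|\,\nu)=\int\log(\rho'/f)\,d\rho\in[0,\infty]$. The cost
of an outlier is
\begin{equation}\label{defF}
\Fr(x)=\Re\int_2^xA(s)\sqrt{s^2-4}\,ds,
\end{equation}
where the root is holomorphic off $[-2,2]$ and behaves like $s$ at infinity. The
period around the cut is imaginary. So $\Fr$ is well defined and continuous in a
complex neighbourhood of $I$, and it vanishes on $[-2,2]$. We assume
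\begin{equation}\label{hypA}
A\ge0\ \text{ on }[-2,2],\qquad \Fr>0\ \text{ on }I\setminus[-2,2].
\end{equation}
The choice $A=1$ gives the spectral side of \eqref{KS}, and polynomial $A$
appear in \cite{NPVY,GNR3}.

The function $\Fr$ is $C^1$ up to the real axis from each side, and locally
uniformly
\begin{equation}\label{vertical}
\Fr(x)=\Fr(\Re x)-2\pi|\Im x|\,\big(\rho'(\Re x)+o(1)\big)\qquad(\Im x\to0).
\end{equation}
It is harmonic off the cut, and its distributional Laplacian is $-4\pi\rho$.
These facts do not require \eqref{hypA}.

\section{Mappings}
\subsection{Analytic embeddings}
An \emph{analytic embedding} is an injective real-analytic mapping
$\phi:I\to\CC$ whose derivative does not vanish. We write
\[
\Gamma=\phi([-2,2]),\qquad\mu=\phi(\nu),\qquad P_n=p_n\circ\phi,
\]
where $\phi(\nu)$ is the pushforward of $\nu$. From now on $p_n,H,a_k,b_k$ refer
to $\mu$. The Hermitian matrix $X=\phi^{-1}(H)$ represents multiplication by $x$
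in the basis $(P_n)$ of $L^2(\nu)$.

Choose a compact interval $I_0\subset I$ with $[-2,2]\cup\supp\nu$ in its
interior. Choose also an open rectangle $D\supset I_0$ with
$\overline D\cap\R\subset I$, so thin that $\phi$ is univalent and $A$ is
holomorphic near $\overline D$. All rectangles are symmetric about $\R$, and
$D_+$ denotes the upper half of $D$.

\subsection{The Szeg\H{o} mapping of an arc}
Let
\[
\Psi(w)=aw+b+O(1/w),\qquad a>0,
\]
be the conformal map of $\{|w|>1\}$ onto $\CC\setminus\Gamma$, and let $\Phi$ be
its inverse. Near the unit circle $\T$ we can write
\[
\xi(w):=\phi^{-1}(\Psi(w))=\zeta(w)+1/\zeta(w),\qquad|\zeta(w)|>1 .
\]
The function $\zeta$ is univalent and $|\zeta|\to1$ as $|w|\to1$. By reflection
it extends holomorphically across $\T$, where it is an orientation preserving
diffeomorphism. So $\xi$ and $\Psi$ extend across $\T$, and $\xi$ is real there.
When $\phi$ is the identity, $\Psi$ is the Szeg\H{o} mapping $w+1/w$.

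The role of the free Jacobi matrix is played by the Toeplitz matrix
\[
T=\big(\widehat\Psi(j-k)\big)_{j,k\ge0},
\]
where a hat denotes Fourier coefficients on $\T$.

\subsection{Pushing forward measures}
Let $\UNIF$ be the uniform law on $\T$. Then $\omega=\Psi(\UNIF)$ is the
equilibrium measure of $\Gamma$. It satisfies $\int\log|z-s|\,d\omega(s)=\log a$
on $\Gamma$ and $\int(z-s)^{-1}d\omega(s)=\Phi'(z)/\Phi(z)$ off $\Gamma$. For
$x\in(-2,2)$ put
\[
\Phi_\pm(x)=\Phi(\phi(x\pm\ii0)),\qquad\omega_\pm(x)=|\Phi_\pm'(x)|/2\pi .
\]
Both $\omega_+$ and $\omega_-$ are comparable to $(4-x^2)^{-1/2}$, and their sum
is the density of $\phi^{-1}(\omega)$.

Finally we attach to $\phi(\rho)$ the potential $\Vr$ on $\phi(I)$ given by
\begin{equation}\label{defV}
\Vr(\phi(x))=\Fr(x)+2U(\phi(x)),\qquad U(z)=\int\log|z-\phi(y)|\,d\rho(y).
\end{equation}
The two Laplacians on the right cancel. Hence there is a holomorphic function
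$V$ on $D$ such that
\begin{equation}\label{holV}
\Re V=\Fr+2U\circ\phi\quad\text{on }D .
\end{equation}
By Fubini's theorem, $\int\Vr\,d\omega=2\log a$.

\section{Gateways}
In the three theorems, $\phi$ is an analytic embedding of $I$, $\nu$ is a
nontrivial probability measure with compact support in $I$, and $\mu=\phi(\nu)$.
The proofs are in Section \ref{proofs}.

\subsection{From the line to an arc}
\begin{theorem}\label{main}
Assume \eqref{hypA}. There is a constant $C(\phi,A)$, independent of $\nu$, such
that for $\nu\in\Sr$
\begin{equation}\label{SR}
\Kr(\phi(\rho)\,|\,\mu)+\sum_{\lambda\in E(\nu)}\Fr(\lambda)
=C(\phi,A)+\sum_{k=1}^\infty\big(\Vr(H)_{k-1,k-1}-\log a_k^2\big),
\end{equation}
as an equality in $[0,\infty]$. If $\nu\notin\Sr$, the series diverges to
$+\infty$.
\end{theorem}

\begin{remark}
The series is the limit of its partial sums, and its terms need not be
nonnegative. The constant is fixed by taking $\nu=\rho$. For $\phi(x)=x$ and
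$A=1$ we have $\Vr(x)=x^2/2-1$ and $C=1/2$, and \eqref{SR} becomes \eqref{KS}.
\end{remark}

\subsection{The gem}
\begin{theorem}\label{gem}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\nu\in\Sr$, and
\[
\sum_{\lambda\in E(\nu)}(|\lambda|-2)^{3/2}<\infty,\qquad
\int_{-2}^2\sqrt{4-x^2}\,\log f(x)\,dx>-\infty .
\]
\item[(ii)] $H-T$ is a Hilbert--Schmidt matrix.
\item[(iii)] Every diagonal of $H-T$ tends to zero, and
\[
\sum_{k=1}^\infty\big((a_k-a)^2+|b_k-b|^2\big)<\infty .
\]
\end{enumerate}
\end{theorem}

Condition (i) does not involve $\phi$. Thus the Jacobi matrix of $\nu$ is a
Hilbert--Schmidt perturbation of the free one if and only if (ii) holds for one
analytic embedding, and then (ii) holds for all of them.

\subsection{Szeg\H{o} asymptotics}
For $\phi(x)=x$ the next result is due to Damanik and Simon \cite{DS}.

\begin{theorem}\label{asym}
The following are equivalent.
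\begin{enumerate}
\item[(a)] $p_n/\Phi^n$ converges locally uniformly on
$\overline{\CC}\setminus(\Gamma\cup\supp\mu)$ to a function that does not vanish
at infinity.
\item[(b)] The conditions of Theorem \ref{gem} hold, and the series
$\sum_k(a_k-a)$ and $\sum_k(b_k-b)$ converge.
\end{enumerate}
\end{theorem}

\section{Asymptotics of the orthogonal polynomials}
A \emph{weight} is a continuous function $t\ge0$ on $\R$ that vanishes outside
$[-2,2]$. We write $g^\pm(x)=g(x\pm\ii0)$. The letter $C$ denotes constants
independent of $n$. We say that $\nu$ satisfies (DR), the Denisov--Rakhmanov
condition, if $\nu\in\Sr$ and $f>0$ a.e.\ on $[-2,2]$.

\subsection{Functions of the second kind}
For $u\in L^1(\nu)$ and $x\in D\setminus\supp\nu$ let
\[
\Cr[u](x)=\int\frac{\phi'(x)u(y)}{\phi(y)-\phi(x)}\,d\nu(y)
=\int\frac{u(y)}{y-x}\,d\nu(y)+\int\mathsf k(x,y)u(y)\,d\nu(y).
\]
The kernel $\mathsf k$ is holomorphic near $\overline D\times\overline D$. The
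classical theory of Cauchy integrals gives boundary values a.e., with
$\Cr[u]^+-\Cr[u]^-=2\pi\ii uf$. It also gives Kolmogorov's bound
\begin{equation}\label{kolm}
\int_{D\cap\R}|\Cr[u](x+\ii y)|^{1/2}\,dx\le C\|u\|_{L^1(\nu)}^{1/2},
\end{equation}
uniformly in $y$. Put $Q_n=\Cr[\overline{P_n}]$ and $G_n=P_nQ_n$. Since
$\Cr[P_k\overline{P_j}]=-\phi'\cdot R_{jk}\circ\phi$, formula \eqref{saff} reads
\begin{equation}\label{saff2}
P_kQ_n=\Cr[P_k\overline{P_n}]\quad(k\le n),\qquad
P_{n+1}Q_n=\Cr[P_{n+1}\overline{P_n}]-\phi'/a_{n+1}.
\end{equation}

\begin{lemma}\label{key}
Let $u_n$ be holomorphic in $D$ and tend weakly to $0$ in $L^2(\nu)$. Put
$q_n=\Cr[\overline{u_n}]$. Assume that on $D\setminus I_0$ the functions
$u_nq_n-\Cr[|u_n|^2]$ are uniformly bounded and $u_nq_n\to g$ locally uniformly.
\begin{enumerate}
\item[(a)] If $f>0$ a.e.\ on $[-2,2]$, then $g$ continues analytically across
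$(-2,2)$ from either side, and $\Re g^\pm=0$ there.
\item[(b)] For every weight $t$, with no assumption on $f$,
\[
\limsup_{n\to\infty}\int t\log|q_n^\pm|^2\,dx\le\int t\log(2\pi f|g^\pm|)\,dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The reflection $x\mapsto-x$ exchanges the two sides, so we treat the upper one.
We use the following fact. If positive harmonic functions $h_n$ converge to $h$
in $D_+$, then $(h_n^+)$ is bounded in $L^1[-2,2]$ and
\begin{equation}\label{fatou}
\liminf h_n^+\le h^+\quad\text{a.e. on }[-2,2].
\end{equation}
Indeed, $h_n$ dominates the Poisson integral in $D_+$ of its boundary values on
$[-2,2]$. One applies Fatou's lemma and then takes boundary values.

\emph{Step 1: A Schur complement.}
Let $m(x)=\int(y-x)^{-1}d\nu(y)$ and $q_n^\sharp(x)=\overline{q_n(\bar x)}$.
Choose $L$ such that $u_nq_n$ is always within $L-2$ of
$\int|u_n|^2(y-x)^{-1}d\nu$. For a constant $\tau$ with $\Im\tau>0$ set
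\[
M_n=\begin{pmatrix}m+\tau&q_n\\ q_n^\sharp&u_nq_n+\ii L\end{pmatrix},\qquad
s_n=u_nq_n+\ii L-\frac{q_nq_n^\sharp}{m+\tau}.
\]
The matrix $\int\binom{1}{u_n}(1,\overline{u_n})\,(y-x)^{-1}d\nu(y)$ has
nonnegative imaginary part in $D_+$. By weak convergence,
$\int\mathsf k(x,\cdot)\overline{u_n}\,d\nu\to0$ uniformly in $D$. Hence for
large $n$ both $M_n$ and its transpose have imaginary part at least
$\operatorname{diag}(\frac12\Im\tau,1)$ in $D_+$. Now $s_n=e^*M_ne$ for
$e=(-q_n/(m+\tau),1)^{t}$, and similarly for the transpose with $q_n^\sharp$.
So
\begin{equation}\label{ims}
\Im s_n\ge1+\frac{\Im\tau}{2|m+\tau|^2}\max(|q_n|,|q_n^\sharp|)^2 .
\end{equation}
Moreover $q_n,q_n^\sharp\to0$, and so $s_n\to g+\ii L$, in $D_+$.

The jump relation gives
$(q_n^\sharp)^+=\overline{q_n^+}+2\pi\ii u_nf$. Where $f>0$ we use it to
eliminate $u_n$ from $s_n^+$. With \eqref{ims} we obtain
\begin{equation}\label{almost}
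\Big|s_n^+-\ii L-\frac{\ii|q_n^+|^2}{2\pi f}\Big|\le\varepsilon_\tau\Im s_n^+,
\qquad
\varepsilon_\tau=\frac{2|m^++\tau|^2}{\Im\tau}
\Big|\frac1{2\pi\ii f}-\frac1{m^++\tau}\Big| .
\end{equation}
We let $\tau$ run through a countable dense subset of the upper half-plane.
Since $\Im m^+=\pi f$, letting $\tau\to-\overline{m^+(x)}$ shows that a.e.
\begin{equation}\label{inf}
\inf_\tau\varepsilon_\tau=0\ \text{ on }\{f>0\},\qquad
\inf_\tau\frac{|m^++\tau|^2}{\Im\tau}=0\ \text{ on }\{f=0\}.
\end{equation}

\emph{Step 2: Proof of (a).}
By \eqref{almost}, $|\arg s_n^+-\pi/2|\le\varepsilon_\tau$. Apply \eqref{fatou}
to $\arg s_n$ and to $\pi-\arg s_n$, and then use \eqref{inf}. The bounded
harmonic function $\arg(g+\ii L)-\pi/2$ thus has boundary value $0$ a.e.\ on
$(-2,2)$. The claim follows by Schwarz reflection.

\emph{Step 3: Proof of (b).}
We may assume that the integrals on the left are finite and tend to their upper
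limit. By \eqref{ims} with $\tau=\ii$, the functions $|q_n^+|^2/|m^++\ii|^2$ are
bounded in $L^1[-2,2]$. Koml\'os' theorem \cite{Komlos} states that a bounded
sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e. So we may
assume that the Ces\`aro means $Y_N$ of $|q_n^+|^2$ converge a.e.\ to some $Y$.

For each $\tau$, apply \eqref{fatou} to the Ces\`aro means of $\Im s_n$, leaving
out finitely many terms. From \eqref{ims} and \eqref{almost} we get
\[
Y\le\frac{2|m^++\tau|^2}{\Im\tau}(\Im g^++L),\qquad
L+\frac Y{2\pi f}\le(1+\varepsilon_\tau)(\Im g^++L),
\]
the second inequality on $\{f>0\}$. By \eqref{inf}, $Y\le2\pi f|g^+|$ a.e. The
functions $\log^+Y_N$ are uniformly integrable, because $Y_N/|m^++\ii|^2$ is
bounded in $L^1$ and $\log|m^++\ii|$ is integrable. By concavity of the
logarithm and Fatou's lemma,
\[
\lim_n\int t\log|q_n^+|^2dx\le\limsup_N\int t\log Y_N\,dx\le\int t\log Y\,dx .
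\qedhere
\]
\end{proof}

\subsection{Ratio asymptotics}
\begin{proposition}\label{ratio}
Under {\rm(DR)} we have $a_n\to a$, and $p_{n+1}/p_n\to\Phi$ and
$R_{nn}\to\Phi'/\Phi$ locally uniformly on $\CC\setminus\supp\mu$. For all
integers $j,k$,
\begin{equation}\label{weak}
p_{n+k}\overline{p_{n+j}}\,\mu\longrightarrow\Psi(w^{k-j}\UNIF)
\quad\text{weakly.}
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma$ be a weak limit point of $|p_n|^2\mu$. At an atom $z$ we have
$\sum_n|p_n(z)|^2\mu(\{z\})=1$, so $\sigma$ is carried by $\Gamma$. Apply Lemma
\ref{key}(a) with $u_n=P_n$ and $g(x)=\phi'(x)\int(s-\phi(x))^{-1}d\sigma(s)$.
By Stieltjes inversion, $\sigma$ has a continuous density on the open arc
$\phi((-2,2))$. The function $x\mapsto\int\log|\phi(x)-s|\,d\sigma(s)$ has
derivative $-\Re g^+=0$ on $(-2,2)$, so it is constant there. This excludes
atoms at the endpoints. Thus $\sigma$ has finite logarithmic energy, and
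$\sigma-\omega$ has zero mass and zero energy. Hence $\sigma=\omega$. In
particular $R_{nn}\to\Phi'/\Phi$ and
\begin{equation}\label{limG}
G_n\to G:=-(\Phi\circ\phi)'/(\Phi\circ\phi),\qquad|G^\pm|=2\pi\omega_\pm .
\end{equation}

Next take a subsequence along which $a_{n+1}\to\alpha\ge0$ and
$p_{n+1}\overline{p_n}\mu\to\sigma_1$, a complex measure on $\Gamma$. By
\eqref{saff2}, the limits $g_1$ of $a_{n+1}P_{n+1}Q_n$ and $g_2$ of
$a_{n+1}P_nQ_{n+1}$ exist, and $g_1g_2=\alpha^2G^2$. For $c\in\CC$ let
$u_n=P_n+c\,a_{n+1}P_{n+1}$. Then
\[
u_n\Cr[\overline{u_n}]=\Cr[|u_n|^2]-c\phi'
\longrightarrow(1+|c|^2\alpha^2)G+cg_1+\bar cg_2 .
\]
Lemma \ref{key}(a), applied for all $c$, shows that $g_1$ and $g_2$ continue
across $(-2,2)$ and that $g_2^\pm=-\overline{g_1^\pm}$. So
$|g_1^\pm|=\alpha|G^\pm|$. If $\alpha=0$, then $g_1=-\phi'$, which contradicts
this equality. Hence $\alpha>0$.

By \eqref{saff}, $p_{n+1}/p_n$ converges along the subsequence to a function $r$
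with
\[
r=\frac\Phi{\Phi'}\Big(\frac1\alpha+\int\frac{d\sigma_1(s)}{z-s}\Big),\qquad
\frac1r=\frac\Phi{\Phi'}\int\frac{d\overline{\sigma_1}(s)}{z-s},\qquad
r\circ\phi=\frac{g_1}{\alpha G}.
\]
So $\log|r(\Psi(w))/w|$ is harmonic on $1<|w|\le\infty$ and vanishes
continuously on $\T$, except possibly at two points. It is $O(|\log(|w|-1)|)$
near $\T$. Its odd reflection is harmonic off these two points and locally
square integrable, so the two singularities are at most logarithmic. They are
removable, since the function vanishes on the rest of $\T$. The function is
therefore zero. As $r(z)\sim z/\alpha$, we get $r=\Phi$ and $\alpha=a$.

Finally, for $k\ge0$,
\[
R_{n,n-k}=\frac{p_{n-k}}{p_n}R_{nn}\longrightarrow\frac{\Phi'}{\Phi^{k+1}}
=\int\frac{w^{-k}}{z-\Psi(w)}\,d\UNIF(w).
\]
A measure on $\Gamma$ is determined by its Cauchy transform. This proves
\eqref{weak} for $k\le j$, and conjugation gives the other case.
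\end{proof}

\subsection{Zeros}
Let $\Omega$ be an open rectangle with $\overline\Omega\subset D$. Suppose that
$\partial\Omega$ avoids $\supp\nu$ and that $|G_n|\ge1/C$ on it. For $g$
holomorphic near $\overline\Omega$, formula \eqref{rankone} gives
\begin{equation}\label{calculus}
\frac1{2\pi\ii}\oint_{\partial\Omega}g(x)(\phi(x)-H_n)^{-1}\phi'(x)\,dx
=\big((g1_\Omega)(X)_{jk}\big)_{j,k<n}+B_n(g).
\end{equation}
Here $B_n(g)$ is an integral of bounded matrices of rank one, so its trace norm
is at most $C\sup_{\partial\Omega}|g|$. Denote by $x_j$ the zeros of $P_n$ in
$\Omega$. The eigenvalues of the left side are the $g(x_j)$, completed by zeros.
Hence
\begin{equation}\label{trace}
\sum_jg(x_j)=\sum_{k<n}(g1_\Omega)(X)_{kk}+\tr B_n(g).
\end{equation}

A sequence of indices $n$, together with a rectangle $\Omega\supset I_0$, is
called \emph{admissible} if $|p_n|^2\mu$ converges weakly along it and the limit
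of $G_n$ has no zero on $\partial\Omega$. Every sequence has an admissible
subsequence, because the Cauchy transform of a probability measure on the arc
$\phi(I_0)$ has only isolated zeros off that arc. Under (DR) the full sequence
is admissible for every such $\Omega$. We always discard finitely many $n$ when
needed.

\begin{lemma}\label{zeros}
Along an admissible sequence the following hold.
\begin{enumerate}
\item[(a)] The number of zeros of $p_n$ outside $\phi(\Omega)$ is bounded, and
so is $\sum_j|\Im x_j|$.
\item[(b)] If $h\ge0$ is convex and Lipschitz on $\R$, then
$\sum_jh(\Re x_j)\le\tr h(X)+C\operatorname{Lip}(h)$.
\item[(c)] If $\nu\notin\Sr$, then $\#\{j:|\Re x_j|>2+\delta\}\to\infty$ for
some $\delta>0$.
\item[(d)] Assume {\rm(DR)}. Then the zeros of $p_n$ approach $\supp\mu$, and
each point of $E(\nu)$ attracts exactly one $x_j$. For every rectangle that
contains $[-2,2]$ and whose boundary avoids $\supp\nu$, the trace $\tr B_n(g)$
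has a limit, which depends only on $\phi$ and $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zeros of $p_n$ outside $\phi(\Omega)$ are zeros of $R_{nn}$ in a fixed
compact set disjoint from $\phi(I_0)$. Hurwitz's theorem bounds their number.

Take $g(x)=x$ in \eqref{calculus}, and choose an orthonormal basis $(e_j)$ in
which the left side is upper triangular. Then
$x_j=\langle Xe_j,e_j\rangle+\epsilon_j$ with $\sum|\epsilon_j|\le C$. This
completes (a), and (b) follows by Jensen's inequality.

In this basis, the Hermitian matrix $X_n=(X_{jk})_{j,k<n}$ agrees with
$-B_n(g)$ below the diagonal. So it is within bounded Hilbert--Schmidt distance
of a diagonal matrix with entries $\Re x_j$ and $0$. By the Hoffman--Wielandt
inequality, $X_n$ has at most $\#\{j:|\Re x_j|>2+\delta\}+C\delta^{-2}$
eigenvalues of modulus larger than $2+2\delta$. If $\nu\notin\Sr$, the min-max
principle shows that the number of such eigenvalues tends to infinity for some
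$\delta$. This proves (c).

Assume (DR). Since $\Phi'/\Phi$ has no zero in $\CC\setminus\Gamma$, the zeros
of $p_n$ approach $\supp\mu$. By \eqref{weak}, for $z\notin\supp\mu$ and
$r_z=(z-\Psi)^{-1}$,
\begin{equation}\label{limB}
\frac1{R_{nn}}\sum_{k<n}R_{nk}R_{kn}\longrightarrow
\frac{\Phi(z)}{\Phi'(z)}\sum_{k\ge1}\widehat{r_z}(k)\,\widehat{r_z}(-k).
\end{equation}
To control the tails, note that $q(H)_{nk}=0$ if $q$ is a polynomial of degree
$M$ and $k<n-M$. Hence $\sum_{k<n-M}|R_{nk}|^2\le\|R-q(H)\|^2$, which can be
made small by Walsh's theorem. The convergence in \eqref{limB} is bounded on the
contours considered. The limit is holomorphic off $\Gamma$ and depends only on
$\Gamma$, which proves the claim about $\tr B_n(g)$. For a small rectangle
around $\lambda\in E(\nu)$ it gives $\tr B_n(1)\to0$. By \eqref{trace}, the
number of zeros in that rectangle tends to
$\sum_k|P_k(\lambda)|^2\nu(\{\lambda\})=1$.
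\end{proof}

\subsection{Entropy}
On a curved arc the zeros leave the support, and their distances to it
contribute to the sum rule. With $J=\overline\Omega\cap\R$ and $t$ continuous on
$J$, define
\[
\Mr^\pm(g,t)=\int_Jt\log|g^\pm|\,dx
-2\pi\sum_{\substack{x\in\Omega,\ \pm\Im x>0\\ g(x)=0}}t(\Re x)\,|\Im x| ,
\]
where zeros are counted with multiplicity. This expression is linear in $t$ and
turns products of functions $g$ into sums.

\begin{proposition}\label{entropy}
Let $t$ be a weight. Along an admissible sequence,
\begin{equation}\label{crude}
\liminf\Mr^\pm(P_n,t)\ge-\frac12\int t\log f\,dx-C .
\end{equation}
Under {\rm(DR)},
\begin{equation}\label{sharp}
\lim_{n\to\infty}\Mr^\pm(P_n,t)=\frac12\int t\log\frac{\omega_\pm}f\,dx
\ \in(-\infty,+\infty].
\end{equation}
\end{proposition}

\begin{proof}
We treat the upper side.

\emph{Step 1: Green's formula.}
Let $g$ be holomorphic in $D\setminus I_0$ and have no zero on $\partial\Omega$.
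Assume that it has boundary values a.e.\ and that $\int_J|g(x+\ii y)|^{1/2}dx$
is bounded in $y$. Let $\psi$ be a real polynomial with $\psi'\ge0$ on $J$. Then
\begin{equation}\label{green}
\int_J\psi'\log|g^+|\,dx-2\pi\sum_{x\in\Omega_+,\ g(x)=0}\Im\psi(x)
\ge\beta(g,\psi),
\end{equation}
where, with $\mathbf n$ the outer normal,
\[
\beta(g,\psi)=\int_{\partial\Omega\cap D_+}
\big(\log|g|\,\partial_{\mathbf n}\Im\psi
-\Im\psi\,\partial_{\mathbf n}\log|g|\big)\,|dx| .
\]
Indeed, Green's formula gives equality for $g(\cdot+\ii\epsilon)$. We let
$\epsilon\downarrow0$ and use Fatou's lemma in the integral, since the functions
$\log^+|g(\cdot+\ii\epsilon)|$ are uniformly integrable. The case $\psi(x)=x$
shows that $\sum\Im x<\infty$, so the sum converges by domination for every
$\psi$.

Equality holds in \eqref{green}, for all real polynomials $\psi$, whenever
$\log|g(\cdot+\ii\epsilon)|$ converges in $L^1(J)$. This is so if $g$ is
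holomorphic in $D$, if $g$ is the function $G$ of \eqref{limG}, or if $|g|$ is
bounded above and below in $\Omega_+$.

Now let $g_n$ satisfy the assumptions with a uniform bound, and converge locally
uniformly in $D\setminus I_0$ to a function without zeros on $\partial\Omega$.
Then $\beta(g_n,\psi)$ converges, and the case $\psi(x)=x$ gives
\begin{equation}\label{TV}
\int_J\big|\log|g_n^+|\big|\,dx+\sum_{x\in\Omega_+,\ g_n(x)=0}\Im x\le C .
\end{equation}
In particular $|\Mr^+(g_n,t)|\le C\sup|t|$. If the limit has no zero in
$\Omega_+$, the zeros of $g_n$ approach the axis. The left side of \eqref{green}
for $g_n$ is then $\Mr^+(g_n,\psi')+o(1)$.

\emph{Step 2: The lower bound.}
By \eqref{kolm} and \eqref{saff2}, Step 1 applies to $G_n=P_nQ_n$. Since
$t\ge0$,
\[
\Mr^+(P_n,t)\ge\Mr^+(G_n,t)-\int t\log|Q_n^+|\,dx .
\]
Together with \eqref{TV} and Lemma \ref{key}(b), this proves \eqref{crude}.

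Assume (DR). For $t=\psi'\ge0$, Step 1 gives
$\liminf\Mr^+(G_n,t)\ge\beta(G,\psi)=\int t\log|G^+|\,dx$. By \eqref{TV} and
uniform approximation, the inequality between the outer terms extends to all
weights. Lemma \ref{key}(b) and \eqref{limG} now give
\[
\liminf\Mr^+(P_n,t)\ge\frac12\int t\log\frac{|G^+|}{2\pi f}\,dx
=\frac12\int t\log\frac{\omega_+}f\,dx .
\]

\emph{Step 3: The upper bound.}
We may assume $\int t\log f\,dx>-\infty$. Let $c$ be a complex polynomial with
$|c|<1$ on $I_0$. By Lemma \ref{zeros}(d) we may shrink $\Omega$ so that $|c|<1$
on $\overline\Omega$. Put $F_n=P_{n+1}-cP_n$. Off $I_0$ the quotient $F_n/P_n$
tends to $\Phi\circ\phi-c$, whose modulus is bounded above and below in
$\Omega$.

By \eqref{kolm} and \eqref{saff2}, the bound \eqref{TV} holds for $F_nQ_n$ as
well as for $P_nQ_n$. We subtract the equalities \eqref{green} for $F_n$ and
$P_n$, and use $\beta(F_n/P_n,\psi)\to\beta(\Phi\circ\phi-c,\psi)$. For
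polynomial $t$ this gives
\[
\Mr^+(F_n,t)-\Mr^+(P_n,t)\longrightarrow
\int_Jt\log|(\Phi\circ\phi)^+-c|\,dx .
\]
The left side equals $\Mr^+(F_nQ_n,t)-\Mr^+(G_n,t)$, which is $O(\sup|t|)$. So
the convergence holds for our weight $t$ too.

By \eqref{weak}, $|F_n|^2\nu$ converges weakly to the measure on $[-2,2]$ with
density $|\Phi_+-c|^2\omega_++|\Phi_--c|^2\omega_-$. The functional
$\sigma\mapsto\int t\log(d\sigma/dx)\,dx$ is weakly upper semicontinuous on
finite positive measures on $I_0$; this is the semicontinuity of entropy
\cite[Section 5]{KS}. Since $\Mr^+(F_n,t)\le\int t\log|F_n|\,dx$, we obtain
\[
\limsup\Mr^+(P_n,t)\le\frac12\int t\log
\Big[\frac1f\Big(\omega_++\Big|\frac{\Phi_--c}{\Phi_+-c}\Big|^2\omega_-\Big)
\Big]dx .
\]
For $0<r<1$, let $c$ tend uniformly to $r\Phi_-$, extended continuously by
constants to $I_0$. The modulus of the quotient tends to
$(1-r)/|\Phi_+-r\Phi_-|$. This is at most $1$ and tends to $0$ on $(-2,2)$ as
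$r\uparrow1$. Dominated convergence proves \eqref{sharp}.
\end{proof}

\section{Proofs of Theorems \ref{main}, \ref{gem} and \ref{asym}}\label{proofs}
We denote the partial sums of the series in \eqref{SR} by
\[
\Lambda_n=\sum_{k<n}\Vr(H)_{kk}+\log\kappa_n^2 .
\]

\subsection{Proof of Theorem \ref{main}}
Factoring $p_n$ gives
$\int\log|P_n|^2d\rho=\log\kappa_n^2+2\sum_jU(z_j)$. Along an admissible
sequence, \eqref{holV} and \eqref{trace} therefore yield
\[
\Lambda_n=\int\log|P_n|^2d\rho+\sum_j\Fr(x_j)-\Re\tr B_n(V)
-2\sum_{z_j\notin\phi(\Omega)}U(z_j).
\]
By \eqref{vertical} and Lemma \ref{zeros}(a), this can be written
\begin{equation}\label{decomp}
\Lambda_n=\Mr^+(P_n,\rho')+\Mr^-(P_n,\rho')+\sum_j\Fr(\Re x_j)+r_n,
\end{equation}
with $r_n$ bounded. Under (DR), Lemma \ref{zeros}(d) shows that $r_n$ has a
limit depending only on $\phi$ and $A$.

Suppose first that (DR) fails. All terms in \eqref{decomp} are bounded below, by
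\eqref{crude} and \eqref{hypA}. If $\nu\notin\Sr$, the third term tends to
$+\infty$ by Lemma \ref{zeros}(c). If $f$ vanishes on a subset of $[-2,2]$ of
positive measure, then $\Kr(\rho\,|\,\nu)=\infty$ because $\rho'>0$ a.e.\ on
$[-2,2]$, and the first two terms tend to $+\infty$ by \eqref{crude}. Every
sequence has an admissible subsequence, so $\Lambda_n\to+\infty$ in both cases.

Suppose now that (DR) holds. By \eqref{sharp}, the sum of the first two terms
tends to
\[
\Kr(\rho\,|\,\nu)+\int\log\frac{\sqrt{\omega_+\omega_-}}{\rho'}\,d\rho .
\]
The last integral is finite and independent of $\nu$, and
$\Kr(\rho\,|\,\nu)=\Kr(\phi(\rho)\,|\,\mu)$. It remains to prove that
$\sum_j\Fr(\Re x_j)\to\sum_{\lambda\in E(\nu)}\Fr(\lambda)$. By Lemma
\ref{zeros}(d), it is enough to show that, when the latter sum is finite,
\begin{equation}\label{tail}
\lim_{\delta\to0}\ \limsup_{n\to\infty}
\sum_{|\Re x_j|\le2+\delta}\Fr(\Re x_j)=0 .
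\end{equation}

Since $A$ is analytic and \eqref{hypA} holds, $\Fr$ is convex on
$[-2-\delta,2+\delta]$ for small $\delta$. Let $h_\delta$ equal $\Fr$ on this
interval, and continue it by the two tangent lines. By Lemma \ref{zeros}(b), the
sum in \eqref{tail} is at most
$\sum_{\lambda\in E(\nu)}h_\delta(\lambda)+C\operatorname{Lip}(h_\delta)$. This
bound is finite. As $\delta\downarrow0$, we have $h_\delta\downarrow0$ and
$\operatorname{Lip}(h_\delta)\to0$, so it tends to zero. \qed

\subsection{Proof of Theorem \ref{gem}}
Take $A=1$. By Theorem \ref{main}, (i) holds if and only if
$\sup_n\Lambda_n<\infty$. Clearly (ii) implies (iii). Each of the three
conditions implies that all diagonals of $H-T$ tend to zero; for (i) this is
Proposition \ref{ratio}. We assume this convergence from now on.

The plan is to expand $\Lambda_n$ to second order around $T$. The quadratic term
turns out to be positive on the perturbations that keep $X$ Hermitian and
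$\phi(X)$ Hessenberg. We identify a function $g$ on $\T$ with the matrix
$(\widehat g(j-k))_{j,k\in\mathbb Z}$, so that $\phi(\xi)=\Psi$. Square brackets
denote divided differences.

\emph{Step 1: Cutting a window.}
Let $q$ be a polynomial. As $H$ is Hessenberg, $q(H)_{n+j,n+k}$ is a polynomial
in the entries of $H$ at bounded distance from $(n,n)$. So it tends to
$\widehat{q\circ\Psi}(j-k)$. By the Bernstein--Walsh theorem \cite{Walsh},
$\phi^{-1}$ can be approximated on $\phi(I_0)$ by polynomials of degree $d$ with
error $O(e^{-\delta d})$. Since $X$ is Hermitian, it follows that
\begin{equation}\label{decay}
|X_{jk}|\le Ce^{-\delta|j-k|},\qquad X_{n+j,n+k}\to\widehat\xi(j-k).
\end{equation}
Besides the Hilbert--Schmidt norm $\|\cdot\|_2$, we use
\[
\|B\|_{\mathcal A}=\sum_{d}(1+|d|)\sup_j|B_{j+d,j}|,\qquad
\|B\|_*^2=\sum_{j,k}(1+|j-k|)^2|B_{jk}|^2 .
\]
The first is an algebra norm, and $\|BB'\|_*$ and $\|B'B\|_*$ are at most
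$\|B\|_{\mathcal A}\|B'\|_*$.

Extend $X$ by zero to $\mathbb Z$. For $0<\ell<n$ let $\chi$ be the projection
on the indices in $[\ell,n)$, and put
\[
K=\chi(X-\xi)\chi,\qquad Y=\chi(H-T)\chi,\qquad N=\|K\|_* .
\]
Given a small $\epsilon>0$, by \eqref{decay} we can choose $\ell$ so that
$\|K\|_{\mathcal A}\le\epsilon$ for all $n$ and $|a_k-a|\le\epsilon$ for
$k\ge\ell$. The constants below do not depend on $\epsilon$, $\ell$ or $n$.

Call a matrix an \emph{edge term} if its entries are bounded by
$Ce^{-\delta(|j-\ell|+|k-\ell|)}+Ce^{-\delta(|j-n|+|k-n|)}$ for some such
constants $C,\delta>0$. Edge terms have bounded trace norm and bounded norm
$\|\cdot\|_*$. If $B$ decays exponentially off the diagonal, then $\chi B-B\chi$
is an edge term, and so is the product of $B$ with an edge term.

Fix a rectangle $\Omega\supset I_0$. By the Combes--Thomas estimate (conjugate
by $\operatorname{diag}(e^{\pm\delta'j})$ with $\delta'$ small), the resolvents
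of $X$, $\xi$ and $\xi+K$ decay exponentially off the diagonal, uniformly on
$\partial\Omega$. Moreover $\chi(\xi+K-X)$ is an edge term and $(1-\chi)K=0$.
The resolvent identity and Cauchy's formula give, for $g$ holomorphic in $D$,
\begin{equation}\label{local}
g(\xi+K)-g(\xi)=\chi\big(g(X)-g(\xi)\big)\chi+\text{edge term}.
\end{equation}

\emph{Step 2: The expansion.}
Let
\[
S(w)=2\int\frac{d\SC(y)}{\Psi(w)-\phi(y)}=\frac2{aw}+O(w^{-2}),\qquad|w|>1 .
\]
Differentiating \eqref{holV} gives
\begin{equation}\label{EL}
V'(\xi)-S\,\phi'(\xi)=\zeta-1/\zeta .
\end{equation}
So $S$ continues across $\T$, and the left side of \eqref{EL} is purely
imaginary on $\T$.

Since $Y$ is Hessenberg, $\tr(SY)=2\sum_{\ell<k<n}(a_k/a-1)$. We use this,
\eqref{local} and $\int\Vr\,d\omega=2\log a$ to write
\begin{align*}
\Lambda_n-\Lambda_\ell={}&\Re\tr\Big[V(\xi+K)-V(\xi)
-S\big(\phi(\xi+K)-\phi(\xi)\big)\Big]\\
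&+2\sum_{\ell<k<n}\Big(\frac{a_k}a-1-\log\frac{a_k}a\Big)+O(1).
\end{align*}
Let $K(w',w)=\sum K_{jk}(w')^jw^{-k}$ be the kernel of $K$, and write
$x=\xi(w)$, $x'=\xi(w')$. We expand the resolvent of $\xi+K$ in powers of $K$.
The first order term of the trace is
$\int(V'(\xi)-S\phi'(\xi))K(w,w)\,d\UNIF$. Its real part vanishes by \eqref{EL},
because $K(w,w)$ is real. The terms of order three and more are
$O(\epsilon N^2)$. After symmetrization, the second order term contributes
$\frac12\iint W|K(w',w)|^2\,d\UNIF d\UNIF$, with the continuous function
\[
W=\Re\big(V[x,x,x']+V[x,x',x']-S(w)\phi[x,x,x']-S(w')\phi[x,x',x']\big).
\]
Expanding the divided differences and using \eqref{EL} again,
\begin{equation}\label{W}
W(w',w)=\Re\frac{(S(w')-S(w))\,\phi[x,x']}{x'-x}\qquad(x\ne x').
\end{equation}

The first order term of $\phi(\xi+K)-\phi(\xi)$ is the matrix $Z$ with kernel
$\phi[x,x']K(w',w)$. The same expansion and \eqref{local} give
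\begin{equation}\label{ZY}
\|Z\|_*\le CN,\qquad\|Z-Y\|_*\le C(1+\epsilon N).
\end{equation}

We now separate frequencies. For $\lambda\in\T$ and a matrix $B$ let
$B_\lambda(w)=B(\lambda w,w)$, so that
$\widehat{B_\lambda}(d)=\sum_jB_{j,j-d}\lambda^j$. With
$\|u\|_*^2=\sum_d(1+|d|)^2|\widehat u(d)|^2$ we have
$\|B\|_*^2=\int\|B_\lambda\|_*^2\,d\UNIF(\lambda)$. Put
$\Theta(w)=\phi[\xi(w),\xi(\lambda w)]$. Then $Z_\lambda=\Theta K_\lambda$ and,
as $K$ is Hermitian, $(Z^*)_\lambda=\overline\Theta K_\lambda$. Define three
quadratic forms:
\begin{align*}
\mathcal Q_\lambda(u)&=\frac12\int W(\lambda w,w)|u(w)|^2\,d\UNIF(w)
+a^{-2}\big|\widehat{\Theta u}(1)\big|^2,\\
\mathcal Q'_\lambda(u)&=\big|\widehat{\Theta u}(1)\big|^2
+\big|\widehat{\Theta u}(0)\big|^2,\\
\mathcal D_\lambda(u)&=\sum_{d\ge2}(1+d)^2\Big(\big|\widehat{\Theta u}(d)\big|^2
+\big|\widehat{\overline\Theta u}(-d)\big|^2\Big)
+\big|\widehat{\Theta u}(1)-\lambda\widehat{\overline\Theta u}(-1)\big|^2 .
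\end{align*}
The subdiagonal of $Y$ is $(a_k-a)$. So the expansion above and \eqref{ZY} give
\begin{equation}\label{expansion}
\Lambda_n-\Lambda_\ell=\int\mathcal Q_\lambda(K_\lambda)\,d\UNIF(\lambda)
+O(1+N+\epsilon N^2).
\end{equation}
The matrix $Y$ is Hessenberg with a real subdiagonal. Hence every term of
$\mathcal D_\lambda(K_\lambda)$ vanishes when $Z$ is replaced by $Y$, and
\begin{equation}\label{defect}
\int\mathcal D_\lambda(K_\lambda)\,d\UNIF(\lambda)\le C(1+\epsilon N)^2 .
\end{equation}

\emph{Step 3: Positivity.}
We claim that if $u\ne0$ and $\mathcal D_\lambda(u)=0$, then
$\mathcal Q_\lambda(u)>0$ and $\mathcal Q'_\lambda(u)>0$.

The function $\phi[\cdot,\cdot]$ has no zero on the convex set $I^2$, so
$\Theta$ has a real-analytic argument on $\T$. Hence there is a function $o$,
holomorphic and without zeros near the closed unit disc, with $\Theta o>0$ on
$\T$. The function $\Theta u/\bar o=\overline\Theta u/o$ has no frequency above
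$1$ and none below $-1$. Thus
\begin{equation}\label{three}
\Theta u/\bar o=\overline\Theta u/o=c_1w+c_0+c_{-1}w^{-1},
\end{equation}
and $u$ is real-analytic. If $\mathcal Q'_\lambda(u)=0$, then $c_1=c_0=0$, and
the last term of $\mathcal D_\lambda$ forces $c_{-1}=0$. So
$\mathcal Q'_\lambda(u)>0$.

For $\mathcal Q_\lambda$, put $\Delta g(w)=(g(\lambda w)-g(w))/(\lambda-1)$,
read as $wg'(w)$ if $\lambda=1$. The function
$\eta(w)=\zeta(w)\zeta(\lambda w)$ is an orientation preserving double covering
of $\T$. So it equals $1$ at exactly two points $w_1,w_2\in\T$, where
$\eta'\ne0$. We have $\Delta\xi=(1-1/\eta)\Delta\zeta$ and
$\Delta\Psi=\Theta\Delta\xi$. Since $\Psi$ is univalent, $w_1$ and $w_2$ are the
only zeros of $\Delta\Psi$ in $|w|\ge1$. Consider
\[
\Upsilon=\frac{\Delta S}{\Delta\Psi}\,(\Theta u)(\Theta\bar u).
\]
On $\T\setminus\{w_1,w_2\}$ we have $\Re\Upsilon=W(\lambda w,w)|u|^2$, by
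\eqref{W}. Let $\alpha=\widehat{\Theta u}(1)$. As $\mathcal D_\lambda(u)=0$, the
functions $\Theta u$ and $\Theta\bar u$ extend holomorphically to $|w|\ge1$,
with leading terms $\alpha w$ and $\lambda\bar\alpha w$. Also
$\Delta S\sim-2/(a\lambda w)$ and $\Delta\Psi\sim aw$ at infinity. So $\Upsilon$
is holomorphic in $1\le|w|\le\infty$ except at $w_1,w_2$, and
\[
\Upsilon(\infty)=-2|\alpha|^2/a^2 .
\]

By \eqref{EL} and $\Delta(\zeta-1/\zeta)=(1+1/\eta)\Delta\zeta$, the function
\[
\frac{\Delta S}{\Delta\xi}+\frac1{\phi'(\xi)}\,\frac{\eta+1}{\eta-1}
\]
is holomorphic near $\T$. At $w_i$ we have $\Theta=\phi'(\xi)$ and
$w_i\eta'(w_i)=|\eta'(w_i)|$. Therefore
\[
\Upsilon(w)+\sum_{i=1}^2\frac{|u(w_i)|^2}{|\eta'(w_i)|}\,\frac{w+w_i}{w-w_i}
\]
is holomorphic in $1\le|w|\le\infty$. It has the same real part as $\Upsilon$ on
$\T$. The mean value property at infinity yields
\begin{equation}\label{hessian}
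\mathcal Q_\lambda(u)=\frac12\sum_{i=1}^2\frac{|u(w_i)|^2}{|\eta'(w_i)|}.
\end{equation}

Suppose that $u(w_1)=u(w_2)=0$. The functions of the form \eqref{three} with
these two zeros make up a line. This line contains $\Delta\xi$, because
$\Theta\Delta\xi=\Delta\Psi$ has no frequency above $1$ and
$\overline\Theta\Delta\xi=\Delta\overline\Psi$ has none below $-1$. So $u$ is a
multiple of $\Delta\xi$. But $\widehat{\Delta\Psi}(1)=a$ and
$\lambda\widehat{\Delta\overline\Psi}(-1)=-a$, so
$\mathcal D_\lambda(\Delta\xi)=4a^2$. This forces $u=0$, and the claim is
proved.

\emph{Step 4: Conclusion.}
There are $\delta,C>0$ such that, for all $\lambda\in\T$ and all $u$ with
$\|u\|_*<\infty$,
\begin{equation}\label{coercive}
\delta\|u\|_*^2\le\min\big(\mathcal Q_\lambda(u),\mathcal Q'_\lambda(u)\big)
+C\,\mathcal D_\lambda(u).
\end{equation}
To see this, note that $\Theta$ and $1/\Theta$ are analytic, uniformly in
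$\lambda$. The commutators of $\Theta$ and $\overline\Theta$ with the
projections on the frequencies $d\ge2$ and $d\le-2$ are therefore bounded from
$L^2$ to the norm $\|\cdot\|_*$. It follows that
\[
\|u\|_*^2\le C\big(\mathcal D_\lambda(u)+\|u\|_{L^2}^2\big).
\]
If \eqref{coercive} failed, there would be $\lambda_i\to\lambda$ and
$\|u_i\|_*=1$ such that $\mathcal D_{\lambda_i}(u_i)\to0$ and the minimum has
upper limit at most $0$. A subsequence of $(u_i)$ converges in $L^2$ to some
$u$, and $u\ne0$ by the last display. The forms $\mathcal Q$ and $\mathcal Q'$
are continuous on $\T\times L^2$, and $\mathcal D$ is lower semicontinuous. So
$u$ contradicts Step 3.

Apply \eqref{coercive} to $K_\lambda$ and integrate over $\lambda$. If
$\epsilon$ is small enough, \eqref{ZY}, \eqref{expansion} and \eqref{defect}
give
\[
N^2\le C(\Lambda_n-\Lambda_\ell)+C',\qquad
N^2\le C\sum_{\ell<k\le n}\big((a_k-a)^2+|b_k-b|^2\big)+C' .
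\]
They also give $\|Y\|_2\le C(1+N)$ and $\Lambda_n-\Lambda_\ell\le C(1+N^2)$.

Under (i), $N$ and hence $\|Y\|_2$ are bounded in $n$. The first $\ell$ rows and
columns of the bounded matrix $H-T$ are square summable, so (ii) follows. Under
(iii), $N$ is bounded, so $\sup_n\Lambda_n<\infty$ and (i) follows. \qed

\subsection{Proof of Theorem \ref{asym}}
Since $\sum_jz_j=\tr H_n$, at infinity
\begin{equation}\label{infty}
\frac{p_n(z)}{\Phi(z)^n}=\kappa_na^n\Big(1-\frac1z\sum_{k=1}^n(b_k-b)
+O(z^{-2})\Big),\qquad\kappa_na^n=\prod_{k=1}^n\frac a{a_k}.
\end{equation}
When $(a_k-a)$ is square summable, the product has a finite nonzero limit if and
only if $\sum_k(a_k-a)$ converges.

Assume (a) and take $A=1$. Choose an admissible sequence for which the limit in
(a) has no zero on $\phi(\partial\Omega)$. The quantity
\[
\sum_jV(x_j)-n\int V\circ\phi^{-1}\,d\omega
=\frac1{2\pi\ii}\oint_{\partial\Omega}V\,d\log\frac{P_n}{(\Phi\circ\phi)^n}
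\]
is bounded. By \eqref{trace}, $\Lambda_n=2\log(\kappa_na^n)+O(1)$ is bounded
along this sequence. Theorem \ref{main} then gives condition (i) of Theorem
\ref{gem}, and (b) follows from \eqref{infty}.

Assume (b), and fix $z\in\CC\setminus\supp\mu$. We use a signed mixture of a
Poisson, a uniform and a Gross--Witten density, in the spirit of the mixtures in
\cite[Section 8.2]{gateways}. Choose $s_0\in\R$ and $s_1\in\CC$, continuous in
$z$, such that
\[
\varpi(w)=\frac{|\Phi(z)|^2-1}{|\Phi(z)-w|^2}-s_0-\Re(s_1w)
\]
vanishes at the two points $\zeta^{-1}(\pm1)$. Let $\rho=\xi(\varpi\UNIF)$, a
signed measure of mass $1-s_0$. In the variable $\zeta=e^{\ii\theta}$, the
measure $\varpi\UNIF$ has an analytic density whose even part is divisible by
$\sin^2\theta$. Hence $\rho=A\cdot\SC$, with $A$ real-analytic near $[-2,2]$.
Define $\Fr$ and $U$ for this $A$ by \eqref{defF} and \eqref{defV}.

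For $s\in\Gamma$ we have
$\log\frac{\Psi(w)-s}{aw}=\frac{b-s}{aw}+O(w^{-2})$ in $|w|>1$. Poisson's
formula then shows that $U=h$ on $\Gamma$, where
\[
h(s)=\log\Big|\frac{z-s}{\Phi(z)}\Big|-s_0\log a+\Re\frac{s_1(s-b)}{2a}.
\]
Summing $h$ over the zeros of $p_n$ gives
\begin{multline}\label{mixture}
\log\Big|\frac{p_n(z)}{\Phi(z)^n}\Big|-s_0\log(\kappa_na^n)
+\Re\Big(\frac{s_1}{2a}\sum_{k=1}^n(b_k-b)\Big)\\
=\int\log|P_n|\,d\rho+\sum_j(h-U)(z_j).
\end{multline}

We show that the right side converges. Take a small rectangle
$\Omega\supset[-2,2]$ whose boundary avoids $\supp\nu$. Near $\overline\Omega$
we have $(h-U)\circ\phi=\frac12\Fr+\Re g$ with $g$ holomorphic. The function
$\Re g$ vanishes on $[-2,2]$, hence on $\Omega\cap\R$. By \eqref{trace} and
Lemma \ref{zeros}(d), $\sum_j\Re g(x_j)=\Re\tr B_n(g)$ converges. The
contribution of the finitely many zeros outside $\phi(\Omega)$ converges too. By
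\eqref{vertical}, the rest is
\[
\frac12\Big(\Mr^+(P_n,\rho')+\Mr^-(P_n,\rho')+\sum_j\Fr(\Re x_j)\Big)+o(1).
\]
Here $|\rho'|$ and, on the real axis, $|\Fr|$ are at most $\sup|A|$ times the
corresponding functions for $A=1$. So the first two terms have finite limits, by
\eqref{sharp} applied to the positive and negative parts of $\rho'$. The third
has a finite limit by \eqref{tail} for $A=1$.

All these terms are bounded uniformly for $z$ in a compact set. Indeed, $\Omega$
can be kept fixed, $A$ and $g$ stay bounded, and
$|\Mr^\pm(P_n,\rho')|\le C\sup_{[-2,2]}|A|$ by the Banach--Steinhaus theorem. By
\eqref{mixture} and (b), the functions $p_n/\Phi^n$ are locally bounded and
their moduli converge. They are bounded near infinity too, by the maximum
principle. On the connected set $\overline{\CC}\setminus\supp\mu$, all limit
functions have the same modulus and the same positive value at infinity. They
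therefore coincide, which proves (a). \qed

\section{Appendix}
\subsection{Analytical proof of the Hua--Pickrell sum rule}
Let $\dd>0$, and define $\theta_\dd\in(0,\pi)$ by
$\sin(\theta_\dd/2)=\dd/(1+\dd)$. The measure $\HP(\dd)$ on $\T$ has the density
\[
(1+\dd)\frac{\sqrt{\sin^2(\theta/2)-\sin^2(\theta_\dd/2)}}{2\pi\sin(\theta/2)},
\qquad\theta_\dd\le\theta\le2\pi-\theta_\dd .
\]
Let $\Gamma$ be its support. For $0\le\theta<\theta_\dd$ put
\[
\Fr_{\HP}(e^{\pm\ii\theta})=(1+\dd)\int_\theta^{\theta_\dd}
\frac{\sqrt{\sin^2(\theta_\dd/2)-\sin^2(s/2)}}{\sin(s/2)}\,ds ,
\]
so that $\Fr_{\HP}(1)=\infty$. The deformed Verblunsky coefficients $\gamma_k$
of a nontrivial measure on $\T$ satisfy
\begin{equation}\label{deformed}
\prod_{k<n}(1-\gamma_k)=p_n(1)/\kappa_n,\qquad
\prod_{k<n}(1-|\gamma_k|^2)=\kappa_n^{-2}.
\end{equation}
We use two known facts about $\HP(\dd)$, recalled in \cite{gateways}. It is the
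equilibrium measure of the potential $-2\dd\log|1-z|$, and all its coefficients
equal $\gamma_\dd=-\dd/(1+\dd)$. Set
\[
H_\dd(\gamma)=-\log\frac{1-|\gamma|^2}{1-\gamma_\dd^2}
-2\dd\log\frac{|1-\gamma|}{1-\gamma_\dd}\ge0 .
\]
The following identity was proved by large deviations in \cite{GNR2}.

\begin{proposition}\label{propHP}
Let $\mu$ be a nontrivial probability measure on $\T$ and
$E=\supp\mu\setminus\Gamma$. If $E$ has no accumulation point outside $\Gamma$,
then
\[
\Kr(\HP(\dd)\,|\,\mu)+\sum_{z\in E}\Fr_{\HP}(z)=\sum_{k=0}^\infty H_\dd(\gamma_k).
\]
Otherwise the right side is infinite.
\end{proposition}

\begin{proof}
Suppose first that $1\notin\supp\mu$. Take $\phi(x)=e^{\ii\theta}$ with
$\theta=\pi+(\pi-\theta_\dd)x/2$, on the interval $I$ where $0<\theta<2\pi$.
Then $\HP(\dd)=\phi(A\cdot\SC)$ with $A$ positive and analytic on $I$, and
$\Fr=\Fr_{\HP}\circ\phi$. By the equilibrium property,
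$\Vr(z)=-2\dd\log|1-z|+c_0$ on $\Gamma$ for a constant $c_0$. By analyticity
this holds on all of $\phi(I)$.

By \eqref{deformed},
$\sum_{k<n}H_\dd(\gamma_k)=\Sigma_n(\mu)-\Sigma_n(\HP(\dd))$, where
\[
\Sigma_n(\mu)=\log\kappa_n^2-2\dd\sum_j\log|1-z_j|+nc_0 .
\]
Apply \eqref{trace} to $g=-2\dd\log(1-\phi)$. Under (DR), Lemma \ref{zeros}(d)
shows that $\Sigma_n-\Lambda_n$ has a limit independent of $\mu$. Without (DR),
Lemma \ref{zeros}(a) and $|1-z_j|\le2$ give $\Sigma_n\ge\Lambda_n-C$ along every
admissible sequence. In both cases Theorem \ref{main} gives the result.

If $1\in\supp\mu$, we must show that the series diverges. Suppose that it
converges. Then $\gamma_k\to\gamma_\dd$. The Verblunsky coefficients are related
to the deformed ones by
$\gamma_k=\bar\alpha_k\prod_{j<k}(1-\bar\gamma_j)/(1-\gamma_j)$, so
$|\alpha_k|\to|\gamma_\dd|$ and $\alpha_{k+1}/\alpha_k\to1$. Under these two
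conditions the essential support of $\mu$ is $\Gamma$
\cite[Section 4.3]{Simon}. By \eqref{deformed}, $|p_n(1)|\to\infty$, so $1$ is
not an atom either. This contradicts $1\in\supp\mu$.
\end{proof}

\end{document}
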